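# New Limits for Bin Packing Fast Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close to the optimum a Bin Packing lower bound can be when it must be computed in about the time needed to sort the items. Volumes are polynomially bounded integers and algorithms may be randomized. A bound is *certified* if it comes with item weights that prove it, as bounds based on dual feasible functions do. Let $\mu$ be the exponent of (min,+)-convolution. We prove that no certified fast lower bound has additive error $O(OPT^\theta)$ with $\theta<1-1/\mu$, even if all volumes are arbitrarily close to one third of the capacity. Conversely, every $\theta>\max\{5/11,\,1/(4-\mu)\}$ is attained. If $\mu=2-\eta$ with $\eta\le 1/5$, the two exponents differ by $\eta^2/(4-\eta^2)$. We also prove an unconditional error $\Omega(\sqrt n/\log^{3/2}n)$ for all bounds, certified or not, that see the volumes only through their order, approximate values, and $O(n\log n)$ feasibility tests.

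Keywords: Bin Packing, lower bounds, dual feasible functions, (min,+)-convolution

## 1 Introduction

An instance of the *Bin Packing* (BP) problem has $n$ items with integer volumes $v_i\in\{1,\dots,V\}$. We denote by $OPT$ the least number of bins of capacity $V$ that hold them. Crainic, Perboli, Pezzuto, and Tadei [6] call a lower bound *fast* (a $BPFB$) if computing it costs no more than sorting the items. Their $BPFB$s solve the instances with all volumes above $V/3$ exactly, and have asymptotic worst-case ratio at least $3/4$ in general.

The goal of this paper is to find how far such bounds can be improved. Approximation schemes already give ratio 1, so the relevant measure is the additive error. We assume $V\le n^{O(1)}$ and consider *certified* bounds, which return a dual solution together with their value. Let $\theta^*$ be the infimum of the exponents $\theta$ for which a randomized certified $BPFB$ has error $O(OPT^\theta)$. Let $\mu\in[1,2)$ be the exponent of (min,+)-convolution. We prove that

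$$1-\frac1\mu\;\le\;\theta^*\;\le\;\max\Big\{\frac5{11},\;\frac1{4-\mu}\Big\}.\tag{1}$$

The left inequality is the main contribution. It holds even if all volumes lie in an arbitrarily small interval around $V/3$. Thus, unless (min,+)-convolution can be computed in almost linear time, the error becomes polynomial as soon as volumes may fall slightly below the threshold of [6]. A certified $BPFB$ with error $O(OPT^{1/3})$, for example, would give $\mu\le 3/2$.

The right inequality shows that this limit is nearly exact. If $\mu=2-\eta$ with $\eta\le1/5$, then $\theta^*=\frac12-\frac\eta4+O(\eta^2)$.

The same hard instances give an unconditional result. A bound that relies on the order of the items, approximate volumes, and $O(n\log n)$ feasibility tests has error $\Omega(\sqrt n/\log^{3/2}n)$, whether or not it is certified.

Section 2 recalls earlier work and gives the definitions. The hard instances are built in Section 3, and the two limits are derived in Section 4. Section 5 proves the right inequality of (1). Pseudo-code is collected in the Annex.

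## 2 Existing Results for the BP Problem

### 2.1 Lower bounds

A *Feasible Set* (FS) is a set of items of total volume at most $V$. A *certificate* is a vector of nonnegative item weights giving every FS weight at most 1. Its *value*, the total weight, is at most $OPT$.

Before the final rounding up, the volume bound $L_1$, the bound $L_2$ of Martello and Toth [16], and the bounds of Fekete and Schepers [11] are values of certificates. So is any bound that sums a dual feasible function over the items, even if the function depends on the instance. The bounds of [6] combine such functions with dominance reductions.

Let $L_{cg}$ be the linear programming bound of Gilmore and Gomory [12], whose columns are all multisets of volumes that fit in a bin. Hoberg and Rothvoss [13] proved that

$$OPT\le L_{cg}+O(\log (2\,OPT)).\tag{2}$$

Without a time limit, certificates therefore have logarithmic error. The known limits are sublogarithmic. Constant additive error is NP-hard [18], as is error $o(\log^*OPT)$ for volumes near $V/3$ [8], and the gap in (2) can be of order $\sqrt{\log n/\log\log n}$ [20].

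The best guarantee within sorting time that we found in the literature follows from Jansen and Kraft [14]. Their scheme uses $(1+\varepsilon)OPT+O(\log^2\frac1\varepsilon)$ bins and time $O(\varepsilon^{-5}\log^4\frac1\varepsilon+n\log\frac1\varepsilon)$. This gives a $BPFB$ with error $OPT^{4/5+o(1)}$.

### 2.2 (min,+)-convolution

The *convolution* of integer sequences $A,B$ of length $D$ is the sequence $\min_{i+j=l}(A_i+B_j)$. Let $\mu$ be the infimum of the numbers $\bar\mu$ such that, for every $c$, a zero-error algorithm computes it in expected time $O(D^{\bar\mu})$ for entries bounded by $D^c$. Time counts operations on $O(\log n)$-bit words and arithmetic operations on reals.

Alman and Vassilevska Williams [1] compute (min,+) products of $N\times N$ matrices with zero error in expected time $O(N^{2.998})$. A convolution reduces to $O(\sqrt D)$ such products with $N=O(\sqrt D)$ [4]. Hence $\mu\le1.999$. It is not known whether $\mu>1$.

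The closest work to our main result is that of Cygan et al. [7] and Künnemann et al. [15]. They relate convolution to unbounded knapsack, and [7] also relates it to superadditivity testing. These results concern *checking* a given dual solution. They do not show that *finding* a nearly optimal one is hard, because a single violated constraint may have almost no effect on the optimum.

**Definition 1** *A certified $BPFB$ is a randomized procedure that runs in time $O(n\log n)$ and always returns a certificate. It has error $E$ if, on each instance, the value is at least $OPT-E$ with probability at least $2/3$. We let $\theta^*$ be the infimum of the $\theta\ge 0$ such that, for every $c$, some certified $BPFB$ has error $O(OPT^\theta)$ on the instances with $V\le n^c$.*

## 3 New Hard Instances

### 3.1 Item types

Fix $\beta\in(0,1/12)$. The data are a power of two $D$, index sets $X,Y\subseteq\{0,\dots,D-1\}$ and $Z\subseteq\{0,\dots,2D-2\}$, and integers $A_i,B_j,C_l$ of absolute value at most $P$. A *witness* is a triple $(i,j,l)\in X\times Y\times Z$ with $i+j=l$ and $A_i+B_j\le C_l$.

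Let $L=256D$. Each item type has a *level* and an *offset*:

| Type | Level | Offset |
|---|---|---|
| main type $a_i$, $i\in X$ | $70D+i$ | $A_i$ |
| main type $b_j$, $j\in Y$ | $80D+j$ | $B_j$ |
| main type $c_l$, $l\in Z$ | $106D+1-l$ | $-C_l$ |
| filler $f_z$, $0\le z\le L/2$ | $z$ | $2P+1$ |

Choose an integer $W\ge6P+3$ and let $Q=\lceil WL/\beta\rceil$. The volume of a type is $Q+W\cdot\text{level}+\text{offset}$, and the capacity is $V=3Q+W(L+1)$. Every volume differs from $V/3$ by at most $WL<\beta V$.

**Lemma 2** *Any two items fit in a bin, and no four do. Three items fit if and only if their levels sum to at most $L$, or their types are $a_i,b_j,c_l$ for a witness $(i,j,l)$.*

**Proof.** The first claim follows from $\beta<1/12$. Three offsets sum to a number in $[-3P,6P+3]$. Hence three items fit if their total level is at most $L$, and do not fit if it is at least $L+2$.

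With total level $L+1$, they fit exactly when the offsets have nonpositive sum. This excludes fillers. Among triples of main types, $aaa$, $aab$, $abb$, $bbb$, and $aac$ have total level below $249D$. The triples $bbc$, $acc$, $bcc$, and $ccc$ have total level above $264D$. Finally, $a_i,b_j,c_l$ have total level $L+1+i+j-l$ and total offset $A_i+B_j-C_l$. ■

### 3.2 Escorts

Call a multiset of two or three types *full* if its total level is $L$. Full multisets fit in a bin. We regard multisets as vectors indexed by the types.

**Lemma 3** *Every main type $g$ has an* escort $E_g$*, a multiset of $O(\log D)$ fillers, such that:*

1. *$g+E_g$ is a sum of full multisets;*
2. *$E_g$ is a nonnegative real combination of full multisets contained in $E_g$.*

**Proof.** We have the identities

$$\begin{aligned}
f_{L/2}&=\tfrac12\{f_{L/2},f_{L/2}\},\\
f_z&=\{f_z,f_{L/2-z},f_{L/2}\}-f_{L/2-z}-f_{L/2}&&(0\le z<L/4),\\
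f_z&=\tfrac12\{f_z,f_z,f_{L-2z}\}-\tfrac12f_{L-2z}&&(L/4\le z<L/2),
\end{aligned}$$

in which all multisets in braces are full. For $0<z<L/2$, the map $z\mapsto L/2-z$ preserves the exponent of 2 in $z$, and $z\mapsto L-2z$ increases it. The second identity leads to an index above $L/4$. Repeated substitution therefore writes any filler as a combination of $O(\log D)$ full multisets of fillers, with coefficients in $[-1,1]$ and repetitions allowed.

Let $g$ have level $z$, and write $f_{L/2-z}+f_{L/2}=\sum_t\gamma_tF_t$ in this way. Put

$$E_g=f_{L/2-z}+f_{L/2}+\sum_tF_t=\sum_t(1+\gamma_t)F_t .$$

The first expression proves property 1, since $\{g,f_{L/2-z},f_{L/2}\}$ is full. The second proves property 2. ■

Given multiplicities $m_g\ge1$, our instance consists of $m_g$ copies of $g+E_g$ for each main type $g$. Let $N_0$ be its total level divided by $L$.

A *cover* assigns a number $x_g\ge0$ to each main type so that the three types of every witness receive at least 1 in total. Its cost is $\mathrm{cost}(x)=\sum_gm_gx_g$.

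**Lemma 4**

1. *If $x$ is a cover with values at most 1, then $OPT\ge N_0-\mathrm{cost}(x)/L$.*
2. *From any certificate one can compute in linear time a cover $x$ such that the certificate has value $N_0-\mathrm{cost}(x)/L$.*
3. *If all multiplicities equal $m$ and there are $q$ witnesses with no type in common, then $L_{cg}\le N_0-qm/L$.*

**Proof.** 1. Give weight $(\text{level}-x_g)/L$ to an item of main type $g$, and weight $\text{level}/L$ to a filler. All levels are at most $L/2$, so this is a certificate by Lemma 2.

2. Average the weights within each type. This preserves feasibility and value. Let $d=\text{level}-L\cdot\text{weight}$, extended additively to multisets. Then $d\ge0$ on each full multiset present in the instance, and $d\ge1$ on each witness.

Put $x_g=d(g+E_g)$. By Lemma 3, $x_g\ge0$ and $x_g\ge d(g)$. Hence $x$ is a cover. Its cost is $d$ of the whole instance, as required.

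3. Use $m$ bins for each of the $q$ witnesses. By Lemma 3, all other items can be packed fractionally in full multisets. Each witness bin holds level $L+1$ and each other bin holds level $L$. ■

## 4 Worst-Case Analysis of Fast Lower Bounds

### 4.1 Certified bounds

A nearly optimal certificate does not reveal any witness. It does confine all witnesses to a few indices, and we show that this is enough to compute a convolution exactly.

**Theorem 5** *Let $0\le\theta<1$ and $\beta\in(0,1/12)$. Suppose that, for every $c$, a certified $BPFB$ has error $O(OPT^\theta)$ on the instances with $V\le n^c$ and all $|v_i/V-1/3|<\beta$. Then $\mu\le1/(1-\theta)$. In particular, $\theta^*\ge1-1/\mu$.*

The proof also applies if the bound is allowed time $n^{1+o(1)}$. Fix a small $\gamma>0$ and put $K=D^\gamma$. We assume that $D$ is large and $P\le D^{O(1)}$.

**Lemma 6** *Under the hypothesis of Theorem 5, given nonempty $X,Y,Z$ and $A,B,C$, one can find in time $D^{1/(1-\theta)+O(\gamma)}$ subsets $X',Y',Z'$ such that every witness has $i\in X'$, $j\in Y'$, or $l\in Z'$. With probability at least $1-D^{-3}$, moreover,*

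- *$|X'|\le9|X|/K$ and $|Y'|\le9|Y|/K$;*
- *at most $3|Z|/K$ elements of $Z'$ belong to no witness.*

**Proof.** Let $M=\lceil(K^2D)^{1/(1-\theta)}\rceil$ and $W=6P+3$. Give the types $a_i$, $b_j$, and $c_l$ multiplicities $\lceil KM/|X|\rceil$, $\lceil KM/|Y|\rceil$, and $\lceil M/|Z|\rceil$, respectively. Then $n=O(KM\log D)$ and $V\le n^{O(1)}$. The error $E=O(n^\theta)$ satisfies $LE\le M/K$.

Run the bound $O(\log D)$ times, keep the best certificate, and convert it into a cover $x$ by Lemma 4. Let $X',Y',Z'$ consist of the indices where $x\ge1/3$. They meet every witness.

With the stated probability, the certificate has value at least $OPT-E$. Lemma 4 then gives

$$\mathrm{cost}(x)\le\mathrm{cost}(x')+M/K\tag{3}$$

for every cover $x'$ with values at most 1.

First let $x'$ be 1 on all types $c_l$ and 0 elsewhere. Then $\mathrm{cost}(x)\le3M$. Each element of $X'$ contributes at least $KM/(3|X|)$ to this cost, so $|X'|\le9|X|/K$. The same argument applies to $Y'$.

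Next let $x'$ be 0 on the types $c_l$ that belong to no witness, and $\min\{x,1\}$ elsewhere. By (3), those types contribute at most $M/K$ to $\mathrm{cost}(x)$. Each of them with $l\in Z'$ contributes at least $M/(3|Z|)$. ■

**Proof of Theorem 5.** We may assume that the input sequences are nonnegative and that $D$ is a power of two. Replace $A_i$ by $DA_i+i$ and $B_j$ by $DB_j$, so that a sum determines $i$ as its residue modulo $D$. Choose $P=2^\kappa-2$ at least as large as all sums, with $\kappa=O(\log D)$.

The procedure CONV$(X,Y,Z)$ (Algorithm 1 in the Annex) computes, for every $l\in Z$,

$$\phi_l=\min\{A_i+B_j:\ i\in X,\ j\in Y,\ i+j=l\}.$$

This is trivial if one of the three sets is empty. Otherwise it runs $\kappa$ rounds of simultaneous bisection, starting from $lo_l=-1$ and $hi_l=P+1$. Each round applies Lemma 6 with the midpoints as thresholds $C_l$. It sets $hi_l=C_l$ if $l\in Z'$, and $lo_l=C_l$ otherwise.

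Let $X^*$ and $Y^*$ be the unions of the sets $X'$ and $Y'$ obtained. At the end $hi_l=lo_l+1$, so

$$A_i+B_j\ge hi_l\quad\text{whenever } i\in X\setminus X^*,\ j\in Y\setminus Y^*,\ i+j=l.\tag{4}$$

The procedure now calls CONV$(X^*,Y,Z)$ and CONV$(X,Y^*,Z)$. Let $U_l$ be the least of the two results and of $A_i+B_{l-i}$ for $i=hi_l\bmod D$, the last being included only if $(i,l-i)\in X\times Y$. If $U_l\le hi_l$ or $hi_l=P+1$, then $U_l=\phi_l$ by (4). The other indices form a set $Z^*$, which is solved by CONV$(X,Y,Z^*)$. The output is thus always correct.

We claim that $\phi_l>hi_l$ for $l\in Z^*$. Suppose that $\phi_l\le hi_l$. If a minimizing pair meets $X^*$ or $Y^*$, it is found by one of the first two calls. If not, its sum equals $hi_l$ by (4), and it is the decoded pair. In both cases $U_l\le hi_l$, a contradiction.

Consequently, in the round that last changed $hi_l$, the index $l$ was in $Z'$ but belonged to no witness. By Lemma 6, each of $X^*,Y^*,Z^*$ has at most a fraction $9\kappa/K\le D^{-\gamma/2}$ of the size of its parent set, except with probability $O(D^{-2})$. In the exceptional case we use the quadratic algorithm.

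Each recursive call divides $|X||Y||Z|$ by at least $D^{\gamma/2}$. The recursion has depth $O(1/\gamma)$ and hence a constant number of calls. The expected time is $D^{1/(1-\theta)+O(\gamma)}$, and $\gamma$ is arbitrary. ■

### 4.2 Bounds based on feasibility tests

A *feasibility test* asks whether a given set of items fits in one bin. The truncated reduction TMTRP of [6], for instance, needs only the order of the items and such tests. The next proof is an adversary argument in the spirit of Erickson [10], but it must hide many feasible triples at once.

**Theorem 7** *Fix $c$ and $\beta\in(0,1/12)$. Consider a procedure, possibly randomized, that always returns a number at most $OPT$. Suppose that it learns only the order of the items, each $v_i/V$ within an additive $n^{-c}$, and the answers to $O(n\log n)$ feasibility tests. Then, for infinitely many $n$, its error is $\Omega(\sqrt n/\log^{3/2}n)$ on an instance with $V\le n^{O(1)}$ and all $|v_i/V-1/3|<\beta$.*

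**Proof.** Take the full index sets and give every main type multiplicity $m=\lfloor D/(c_0\log^2D)\rfloor$. Then $n=O(mD\log D)$. For a large constant $c_0$, the procedure makes at most $D^2/8$ tests, and $m=\Omega(\sqrt n/\log^{3/2}n)$.

Let $P=4D^2$ and $W=(6P+3)\lceil n^c\rceil$. We report $(Q+W\cdot\text{level})/V$ as the approximate volume. Neither these values nor the order depend on $A,B,C$.

Let $I_0$ be the instance with $A_i=B_j=0$ and $C_l=-1$. It has no witness, so $OPT(I_0)\ge N_0$ by Lemma 4. Fix the random choices and run the procedure on $I_0$. Mark a pair $(i,j)$ if a set of types $a_i,b_j,c_{i+j}$ was tested.

For some $d\in\{0,\dots,D/2-1\}$, at most $D/4$ pairs with $j-i=d$ are marked. At least $D/4$ such pairs are therefore unmarked. Define $I_1$ by

$$A_i=2i^2+2di,\qquad B_j=2j^2-2dj,\qquad C_l=l^2-d^2,$$

so that $A_i+B_j-C_{i+j}=(j-i-d)^2$. Then add 1 to $A_i$ whenever $(i,i+d)$ is marked.

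The witnesses of $I_1$ are exactly the unmarked pairs with $j-i=d$, and they have no type in common. By Lemma 2, the procedure receives the same answers on $I_1$ as on $I_0$. Its output on $I_0$ is therefore at most $OPT(I_1)$. By Lemma 4 and (2),

$$OPT(I_1)\le N_0-m/1024+O(\log n).\qquad■$$

## 5 A New Fast Lower Bound

We now show that Theorem 5 is close to best possible.

**Theorem 8** *For every $c$ and every $\theta$ with $\max\{5/11,1/(4-\mu)\}<\theta<1$, there is a certified $BPFB$ with error $O(OPT^\theta)$ on the instances with $V\le n^c$. It takes time $O(n)$ if the items are sorted.*

The construction combines multiplicative weights [2] with constraint sampling, as in Clarkson [5] and Assadi [3]. Its cost is controlled by the distance argument used for the perceptron [17].

Choose $\bar\mu\in(\mu,2)$ and $\nu$ such that

$$\max\{11/6,\sigma\}<\nu<\min\{2,1/(1-\theta)\},\qquad\text{where }\ \sigma=\frac{4-\bar\mu}{3-\bar\mu}\ge\bar\mu .$$

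We may assume that $n$ is large and $V\ge2$. For a large constant integer $H$, put

$$\varepsilon=n^{-1/\nu},\quad \Lambda=\lceil\log_2(nV)\rceil,\quad \delta=\varepsilon/\Lambda^6,\quad K=\varepsilon^{-2/(3H)},\quad \varepsilon_\ell=\varepsilon K^\ell,\quad T=\lceil2K\ln(V^2\Lambda)\rceil .$$

Thus $\varepsilon_H=\varepsilon^{1/3}$. The notation $\tilde O$ hides powers of $\log n$, and $z^+=\max\{z,0\}$. All sequences convolved below have length $n^{\Omega(1)}$ and entries $n^{O(1)}$.

### 5.1 Admissible functions

A function $y$ on $\{1,\dots,V\}$ is *admissible* if it is nondecreasing and $0\le y(x)\le\min\{2x,V\}$. Functions are stored by their steps.

A *merge* is a triple $\tau=(a,b,s)$ of positive integers, where the *scale* $s<2V$ is a power of two and $a+b\le\min\{s,V\}$. There are at most $V^2\Lambda$ merges. The violation of $\tau$ is

$$\Delta_y(\tau)=\frac{y(a)+y(b)-y(a+b)}{s}.$$

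It is at most 2 if $y$ is admissible.

**Lemma 9**

1. *Some admissible $y^*$ has $\Delta_{y^*}\le0$ and $\sum_iy^*(v_i)\ge VL_{cg}$.*
2. *If $y$ is admissible and $\Delta_y\le2\varepsilon$, the weights $y(v_i)/(V(1+4\varepsilon\Lambda))$ form a certificate.*
3. *If $y$ is admissible, $y(x)/x$ has total variation $O(\Lambda)$.*

**Proof.** 1. Take optimal nonnegative dual prices for $L_{cg}$. Let $y^*(x)$ be $V$ times the largest price of a multiset of volumes with sum at most $x$. This function is nondecreasing and superadditive, and $y^*(x)\le V/\lfloor V/x\rfloor\le\min\{2x,V\}$.

2. Combine the volumes of an FS in pairs, in at most $\Lambda$ rounds, always using the least possible scale $s<2(a+b)$. Each round lowers the sum of the values of $y$ by at most $4\varepsilon V$. The final value is at most $V$.

3. The ratio lies in $[0,2]$ and decreases by at most $2/(x+1)$ from $x$ to $x+1$. ■

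We next locate large violations by convolution. Let $Y$ be a sum of at most $T$ admissible functions, and fix a scale $s$ and a unit $u>0$. For $x\le s'=\min\{s,V\}$, put $h(x)=\lfloor Y(x)/(us)\rfloor$. The *rank* of a merge of scale $s$ is $h(a)+h(b)-h(a+b)$, and

$$\mathrm{rank}(\tau)-1<\Delta_Y(\tau)/u<\mathrm{rank}(\tau)+2 .\tag{5}$$

For each integer $i$, let $t_i$ be the least $x$ with $h(x)\ge i$, or $s'+1$ if there is none. If $h(a)=i$ and $h(b)=j$, then $(a,b,s)$ is a merge of rank at least $k$ exactly when

$$a+b<t_{i+j-k+1}.\tag{6}$$

Replace $t_i$ by a large number for the values $i$ not taken by $h$, and convolve the resulting sequence with itself. By (6), this yields the largest rank and a merge attaining it. In particular, for admissible $y$, we can find a merge whose violation is within $3u$ of the maximum. The time is $\tilde O(u^{-\bar\mu})$ plus the time to read $y$ at each scale. We call this a *search with unit $u$*.

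### 5.2 Sampling merges

**Lemma 10** *Let $\mathcal T=\{(i,j):A_i+B_j\le C_{i+j}\}$ be nonempty, for sequences of length $O(D)$. With high probability, $\tilde O(D^\sigma)$ expected preprocessing time yields a distribution on $\mathcal T$ that gives each element probability at least $1/(2|\mathcal T|)$. Independent samples take expected time $\tilde O(D^{\sigma-1})$ each.*

**Proof.** Put $r=D^{2-\sigma}\le\sqrt D$. Inspect $\tilde O(D/r)$ random pairs on each diagonal $i+j=l$. By Chernoff's bound, we can label the diagonals so that *heavy* ones contain at least $r/4$ elements of $\mathcal T$ and *light* ones at most $r$. Rejection sampling gives a uniform element of $\mathcal T$ on the heavy diagonals in expected time $O(D/r)$.

To list the elements on light diagonals, choose $p$ at random among the first $\lceil 2r\Lambda\rceil$ primes. Each such element is, with probability at least $1/2$, the only one on its diagonal with its residue $i\bmod p$. For each of the $p^2$ pairs of residues, convolve the corresponding subsequences, encoding $i$ in the low-order digits. This finds all isolated elements in time

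$$O\big(p^2(D/p)^{\bar\mu}\big)=\tilde O(D^{\bar\mu}r^{2-\bar\mu})=\tilde O(D^\sigma).$$

After $O(\log n)$ repetitions, all elements on light diagonals are listed with high probability. To sample, choose one of the nonempty parts, heavy or light, with equal probability, and draw uniformly from it. ■

**Lemma 11** *Let $\ell<H$, and let $Y$ be a sum of at most $T$ admissible functions. Let $\pi$ be the distribution on merges proportional to $\exp(\Delta_Y/\varepsilon_{\ell+1})$. In expected time $\tilde O(K\varepsilon_\ell^{-\sigma})$, apart from reading $Y$, one can draw a list $S$ of $\tilde O(K/\varepsilon_\ell)$ merges such that, with high probability, every admissible $y$ satisfies*

$$\Delta_y\le\varepsilon_{\ell+1}\ \text{ and }\ \operatorname{avg}_S\Delta_y^+\le\delta\quad\Longrightarrow\quad \mathbb E_\pi\Delta_y^+\le\varepsilon_\ell/4 .$$

**Proof.** We first build a distribution $q$ that dominates $\pi$. Use ranks with unit $u=\varepsilon_{\ell+1}$, so that $h$ has range $\tilde O(1/\varepsilon_\ell)$. At each scale, retain only the merges whose rank is within $O(\Lambda)$ of the largest. By (5), a suitable constant makes the total probability of the others at most $\varepsilon/16$.

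Fix a scale and a retained rank $k$. Let $P_k$ be the set of merges of this scale with rank at least $k$. By (5), a merge of rank $k$ has $\pi(\tau)\le e^3/|P_k|$. For powers of two $d,d'\le V$, consider the class

$$\mathcal T=\{(i,j):\ t_{i+1}-t_i\ge d,\ \ t_{j+1}-t_j\ge d',\ \ t_i+t_j+\max\{d,d'\}\le t_{i+j-k+1}\}.$$

It has the form required by Lemma 10, and one convolution decides whether it is empty. For each $(i,j)\in\mathcal T$, at least half of the integer points of $[t_i,t_i+d)\times[t_j,t_j+d')$ satisfy (6). Hence $|P_k|\ge dd'|\mathcal T|/2$.

To sample from a class, draw $(i,j)$ by Lemma 10, and then draw $(a,b)$ uniformly from $[t_i,t_i+2d)\times[t_j,t_j+2d')$. If the result is not a merge, replace it by $(1,1,2)$. Let $q$ be the uniform mixture over the $O(\Lambda^4)$ nonempty classes.

Consider a merge of rank $k$ with $h(a)=i$ and $h(b)=j$, and put $g=t_{i+j-k+1}-t_i-t_j$. Let $d$ and $d'$ be the largest powers of two not exceeding $\min\{t_{i+1}-t_i,g\}$ and $\min\{t_{j+1}-t_j,g\}$. That class produces the merge with probability at least $1/(8dd'|\mathcal T|)\ge1/(16|P_k|)$. Therefore

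$$\mathbb E_\pi\Delta_y^+\le\varepsilon_\ell/8+O(\Lambda^4)\,\mathbb E_q\Delta_y^+ .\tag{7}$$

Let $S$ consist of independent samples from $q$, and put $\xi=\varepsilon_\ell/\Lambda^6$. Let the *mass* of $x$ be the sum of the $q$-probabilities of $a=x$, $b=x$, and $a+b=x$. Partition $\{1,\dots,V\}$ into $\tilde O(1/\xi)$ intervals, each contained in a range $[2^j,2^{j+1})$, and each a singleton or of mass at most $\xi$.

On each interval, let $\underline y$ be the minimum of $y$ rounded down to a multiple of $\xi2^j$, and let $\overline y$ be the maximum rounded up. Define

$$G_y(\tau)=\min\Big\{\varepsilon_{\ell+1},\ \frac{(\underline y(a)+\underline y(b)-\overline y(a+b))^+}{s}\Big\}\le\Delta_y^+(\tau).$$

There are $\exp\tilde O(1/\xi)$ such functions. The oscillations of $y$ on the intervals of one range sum to at most $4\cdot2^j$. Also $s\ge2^j$ for any merge that involves this range. Thus $\Delta_y\le\varepsilon_{\ell+1}$ implies $\mathbb E_q\Delta_y^+\le\mathbb E_qG_y+O(\xi\Lambda)$.

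If $\mathbb E_qG_y\ge\xi$, its average over $S$ is below half of its mean with probability at most $\exp(-|S|\xi/(8\varepsilon_{\ell+1}))$. For $|S|=\tilde O(\varepsilon_{\ell+1}/\xi^2)=\tilde O(K/\varepsilon_\ell)$, a union bound excludes this for all $G_y$. The hypotheses on $y$ then give $\mathbb E_q\Delta_y^+\le2\delta+O(\xi\Lambda)=O(\varepsilon_\ell/\Lambda^5)$, and (7) concludes the proof. ■

### 5.3 Satisfying the sampled merges

Let $m=\tilde O(K/\varepsilon)$ be a power of two, at least $\Lambda/\varepsilon$ and at least the list sizes in Lemma 11. Lay the sorted items end to end and cut their total length into $m$ equal parts. Let $x_k$ be the volume of the item at the start of part $k$. Define

$$\mathrm{val}(y)=\frac1m\sum_k\frac{y(x_k)}{x_k}.$$

By Lemma 9(3), every admissible $y$ satisfies

$$\mathrm{val}(y)=\frac{\sum_iy(v_i)}{\sum_iv_i}\pm O(\varepsilon).\tag{8}$$

Fix a target $\alpha$. Given lists $S_0,\dots,S_{H-1}$, the procedure PROJECT (Algorithm 2) must return an admissible $y$ such that

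$$\Delta_y\le\varepsilon_H,\qquad \operatorname{avg}_{S_\ell}\Delta_y^+\le\delta\ \ (\ell<H),\qquad \mathrm{val}(y)\ge\alpha-\delta .\tag{9}$$

We use the accelerated method of Shalev-Shwartz and Zhang [19] in the following form. Let $\rho_1,\dots,\rho_M$ be affine functions, each with $\tilde O(1)$ nonzero coefficients of size $O(1)$. With high probability, the minimizer of

$$\frac1M\sum_j(\rho_j(w')^+)^2+\lambda\|w'-w\|^2\tag{10}$$

is computed within distance $n^{-10}$ in time $\tilde O(M+\sqrt{M/\lambda})$, provided that $M$, $1/\lambda$, and the $|\rho_j(w)|$ are polynomially bounded. Each coordinate step of the method touches only the nonzero coefficients of one $\rho_j$.

**Lemma 12** *Let $\alpha\le\mathrm{val}(y^*)$. Any sequence of $\tilde O(\varepsilon^{-2/3})$ calls to PROJECT, with adaptively chosen lists, takes total time $\tilde O(K\varepsilon^{-11/6})$ with high probability. Each returned function has $\tilde O(1/\varepsilon)$ steps.*

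**Proof.** *Representation.* Build a binary search tree on $\{1,\dots,V\}$. Its right spine consists of the powers of two below $V$, followed by $V$. The other keys form balanced left subtrees. The height is $O(\Lambda)$, and every node on the path from the root to $x$ is less than $2x$.

The procedure keeps a sparse vector $w$ from one call to the next, initially zero. It has a coordinate $w_z$ for each node $z$, and a coordinate $w_J$ for each dyadic block $J\subseteq\{1,\dots,m\}$ with $|J|\ge2$. Put

$$f(x)=x\sum_{z\in\mathrm{path}(x)}w_z,\qquad \chi(k)=\sum_{J\ni k}\pm w_J ,$$

with the plus sign on the first half of $J$ and the minus sign on the second. Note that $\sum_k\chi(k)=0$.

Let $w^*$ be the vector for which $f=y^*$ and $\chi(k)=y^*(x_k)/x_k-\mathrm{val}(y^*)$. Its coordinates are at most 2 in absolute value. At each depth of either hierarchy, their absolute values sum to $O(\Lambda)$, by Lemma 9(3). Hence $\|w^*\|^2=O(\Lambda^2)$.

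*Rows.* We call the following affine functions of $w$ *rows*.

- The rows of a volume $x$ are $-f(x)/x$ and $(f(x)-\min\{2x,V\})/x$, together with $(f(z)-f(x))/x$ for ancestors $z<x$ and $(f(x)-f(z))/x$ for ancestors $z>x$.
- The rows of a merge $\tau$ are $\Delta_f(\tau)$ and the rows of $a$, $b$, and $a+b$.
- The rows of an index $k$ are $\alpha+\chi(k)-f(x_k)/x_k$ and the rows of $x_k$.

Each row has $O(\Lambda)$ nonzero coefficients of size $O(1)$ and is nonpositive at $w^*$. Write $\rho(x)$, $\rho(\tau)$, and $\rho(k)$ for the largest positive part of the corresponding rows.

*Decoding.* We repair monotonicity along the tree, an idea related to [9]. Going down from the root, let $\hat y(x)$ be the number closest to $f(x)$ that lies in $[0,\min\{2x,V\}]$ and between the values of $\hat y$ at the nearest smaller and larger ancestors. Then $\hat y$ is admissible. By induction on the depth, with $z$ ranging over $\mathrm{path}(x)$,

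$$\min\Big\{2x,V,\min_{z\ge x}f(z)\Big\}\le\hat y(x)\le\max\Big\{0,\max_{z\le x}f(z)\Big\}.$$

Thus $|\hat y(x)-f(x)|\le x\rho(x)$.

Obtain $y$ by rounding $\hat y$ down to the set $\{0\}\cup\{\frac\delta2(1+\frac\delta4)^j:j\ge0\}$. This loses at most $\delta x/2$ at $x$. The function $y$ is admissible and has $\tilde O(1/\varepsilon)$ steps, each found by binary search. Moreover,

$$\Delta_y(\tau)\le3\rho(\tau)+\delta/2,\qquad \alpha+\chi(k)-y(x_k)/x_k\le2\rho(k)+\delta/2 .\tag{11}$$

*Iterations.* List the rows of all indices $k$, and the rows of all merges in each $S_\ell$ repeated $\lceil m/|S_\ell|\rceil$ times. This gives $M=O(m\Lambda)$ rows. Let $G(w)$ be the mean square of their positive parts.

An iteration replaces $w$ by the minimizer of (10) with $\lambda=\delta^2\varepsilon^{-2/3}$, and decodes $y$. If one of the last two conditions of (9) fails, a new iteration starts. Otherwise, a search with unit $\varepsilon_H/6$ gives a merge $\tau$. If $\Delta_y(\tau)\le\varepsilon_H/2$, then (9) holds and $y$ is returned. If not, $w$ is projected onto the half-space where the largest row of $\tau$ is nonpositive, and a new iteration starts. An iteration takes time $\tilde O(m+\sqrt{m/\lambda})=\tilde O(K\varepsilon^{-7/6})$.

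Since $G(w^*)=0$, strong convexity shows that the minimizer $w'$ of (10) satisfies

$$\|w'-w^*\|^2\le\|w-w^*\|^2-G(w')/\lambda .$$

The inexact minimization changes this inequality by $O(n^{-8})$, which is negligible. A projection does not increase the distance to $w^*$ either.

If one of the last two conditions of (9) fails, (11) gives $G(w')=\Omega(\delta^2/\Lambda)$. If a projection is made, (11) shows that the row exceeds $\varepsilon_H/7$, while its gradient has squared norm $O(\Lambda)$. In both cases, $\|w-w^*\|^2$ falls by $\Omega(\varepsilon^{2/3}/\Lambda)$.

Over all calls there are therefore $O(\Lambda^3\varepsilon^{-2/3})$ unsuccessful iterations. There is one successful iteration per call, and the time bound follows. ■

### 5.4 The bound

**Proof of Theorem 8.** The procedure BOOST$(\ell)$ (Algorithm 3) receives the lists $S_0,\dots,S_{\ell-1}$. For $\ell=H$ it calls PROJECT. For $\ell<H$ it performs $T$ rounds. In round $t$, it draws $S_\ell$ by Lemma 11 with $Y=y_1+\dots+y_{t-1}$, and obtains $y_t$ from BOOST$(\ell+1)$. It returns the average of $y_1,\dots,y_T$.

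We show by downward induction that, with high probability, the result has $\Delta_y\le\varepsilon_\ell$, $\operatorname{avg}_{S_j}\Delta_y^+\le\delta$ for $j<\ell$, and $\mathrm{val}(y)\ge\alpha-\delta$. For $\ell=H$ this is (9). The last two properties, like admissibility, are preserved by averaging.

For the first property, consider $\sum_\tau\exp(\Delta_Y(\tau)/\varepsilon_{\ell+1})$, which is initially at most $V^2\Lambda$. We have $e^z\le1+2z^+$ for $z\le1$. By Lemma 11, each round therefore multiplies this sum by at most $1+1/(2K)$. After $T$ rounds, every merge satisfies

$$\frac1T\sum_t\Delta_{y_t}(\tau)\le\varepsilon_{\ell+1}\Big(\frac{\ln(V^2\Lambda)}T+\frac1{2K}\Big)\le\varepsilon_\ell .$$

Suppose that $\alpha\le\mathrm{val}(y^*)$. The cost of BOOST$(0)$ has three parts.

- There are $T^H=\tilde O(\varepsilon^{-2/3})$ calls to PROJECT, of total cost $\tilde O(K\varepsilon^{-11/6})$.
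- Level $\ell$ draws $T^{\ell+1}$ lists, of total cost $\tilde O(K^{\ell+2}\varepsilon_\ell^{-\sigma})\le\tilde O(K^2\varepsilon^{-\sigma})$.
- Adding and reading step functions costs $\tilde O(K\varepsilon^{-5/3})$.

For $H$ large enough, the total is $n^{1-\Omega(1)}$.

A *run* with target $\alpha$ resets $w$, calls BOOST$(0)$, and performs a search with unit $\varepsilon/3$. It accepts $y$ if the violation found is at most $\varepsilon$. A run that exceeds $n/\Lambda^2$ operations is stopped and rejects. An accepted function always has $\Delta_y\le2\varepsilon$ and $\mathrm{val}(y)\ge\alpha-\delta$. A run with $\alpha\le\mathrm{val}(y^*)$ accepts with probability $1-n^{-\Omega(1)}$.

Bisection on $\alpha\in[0,2]$ uses $O(\Lambda)$ runs. With probability $1-o(1)$, it yields an accepted $y$ with $\mathrm{val}(y)\ge\mathrm{val}(y^*)-2\varepsilon$. We return the certificate of Lemma 9(2), or zero weights if no run accepts. Computing the $x_k$ and evaluating $y$ on the sorted items take time $O(n)$.

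By (8) and Lemma 9(1), the value is at least $L_{cg}-O(\varepsilon\Lambda)\,OPT$. Finally, $\varepsilon\Lambda=O(n^{\theta-1})=O(OPT^{\theta-1})$, because $OPT\le n$. Inequality (2) completes the proof. ■

Theorems 5 and 8 prove (1). With $\mu\le1.999$, we obtain in particular $\theta^*\le1/2.001<1/2$. By Theorem 7, no bound based only on order, approximate volumes, and $O(n\log n)$ feasibility tests reaches such an exponent.

## 6 Conclusions

For polynomially bounded integer volumes, the best error exponent of certified fast lower bounds is at least $1-1/\mu$. If $\mu\ge9/5$, it exceeds this value by at most $(2-\mu)^2/(\mu(4-\mu))$, which is at most $1/99$. The hard instances have all volumes arbitrarily close to one third of the capacity.

Three limitations remain. Theorem 5 gives a positive exponent only if $\mu>1$, which is unproved. It does not cover bounds that return only a number, for which we have a limit only in the model of Theorem 7. Finally, we do not close the gap in (1), and we make no claim that the bound of Section 5 is competitive in practice.

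## Annex: Procedures

**Algorithm 1** CONV$(X,Y,Z)$

```
if X, Y or Z is empty then return +∞ for all l in Z
lo[l] = -1, hi[l] = P+1 for all l in Z;  X* = Y* = ∅
repeat κ times
    C[l] = (lo[l] + hi[l])/2 for all l in Z
    obtain X', Y', Z' from Lemma 6;  add X' to X* and Y' to Y*
    for all l in Z: if l in Z' then hi[l] = C[l] else lo[l] = C[l]
if X* or Y* is too large then return the result of the quadratic algorithm
U = minimum of CONV(X*,Y,Z), CONV(X,Y*,Z) and the decoded pairs
Z* = { l in Z : hi[l] ≤ P and U[l] > hi[l] }
if Z* is too large then return the result of the quadratic algorithm
replace U on Z* by CONV(X,Y,Z*);  return U
```

**Algorithm 2** PROJECT

```
loop
    w = minimizer of (10) for the rows of the current lists and indices
    decode y from w
    if the last two conditions of (9) hold then
        τ = result of a search with unit ε_H/6
        if Δ_y(τ) ≤ ε_H/2 then return y
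        project w onto the half-space of the largest row of τ
```

**Algorithm 3** BOOST$(\ell)$

```
if ℓ = H then return PROJECT
Y = 0
repeat T times
    draw S_ℓ for Y by Lemma 11
    Y = Y + BOOST(ℓ+1)
return Y/T
```
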